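# Information-geometric causal inference on noisy data: limits, guarantees and reversals

Claude

*Autonomous unpublished manuscript*

## Abstract

Information-Geometric Causal Inference (IGCI) orients a pair of variables by sorting the sample and averaging the logarithms of the slopes between consecutive points. It was derived for noise-free relations, but is routinely applied to noisy data, where these slopes diverge. We ask whether it remains correct in the most favorable case, in which the cause has exactly the reference distribution. Without smoothness assumptions, we show that the slope score converges to the entropy score plus a bias. The bias is half the difference of two conditional deficits in the sharp logarithmic Hardy–Littlewood–Sobolev inequality. For a class of additive noise that includes the Gaussian, uniform and Cauchy distributions, we bound the bias by a product of two factors. One vanishes for Cauchy noise, the other for a uniform cause. The answer to our question depends on the reference measure. With a uniform cause and noise from this class, the method is consistent for every identifiable model, at every noise level. With a Gaussian cause and Gaussian noise, it converges to the *wrong* direction for every sigmoid mechanism once the noise is large, although the entropy score remains correct. We also obtain low-noise guarantees for measurable mechanisms, and a variant that needs no reference measure.

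## 1 Introduction

Two dependent variables can be equally useful for predicting each other and still respond very differently to interventions. When experiments are unavailable, one would like to infer from joint observations which variable is the cause. Even if confounding, feedback and selection bias are excluded, this requires some asymmetry of the joint distribution.

One of the simplest methods is IGCI (Daniušis et al., 2010; Janzing et al., 2012). It sorts the sample by $X$, averages the logarithms of the absolute slopes between consecutive points, repeats this with the variables exchanged, and chooses the direction with the smaller average. If $Y$ is a smooth, strictly monotone function of $X$, the first average estimates the entropy difference $H(Y)-H(X)$. After a rescaling determined by a uniform or Gaussian *reference measure*, the rule selects as the cause the variable that is closer to its reference.

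As an example, let $Y=\tanh(X)+\sigma E$ with $X,E$ independent and standard normal. For $\sigma=0$, IGCI with the Gaussian reference is correct. For $\sigma>0$ and sample size $N$, consecutive points are about $1/N$ apart horizontally and about $\sigma$ apart vertically. The slopes no longer estimate the derivative of $\tanh$, and it is not evident what the method computes.

Daniušis et al. (2010) noticed this divergence and compensated for it by subtracting the two directions. They remarked that the relation to entropy estimation was not fully understood, and their low-noise theorem concerns the entropy difference. Mooij et al. (2016) showed that the slope estimator is asymptotically correct for noise-free, non-injective $C^1$ mechanisms. In their benchmark it behaved much like an entropy estimator, and they suggested that IGCI may tolerate noise when the cause is close to the reference measure. Low-noise guarantees are known for other scores (Blöbaum et al., 2019; Daniušis, 2026). We know of no limit theorem or consistency result for the slope estimator at a positive noise level.

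We therefore ask: **if the cause has exactly the reference distribution, can noise make slope-based IGCI choose the wrong direction?** Our contributions are the following:

- We determine the limit of the slope score for every joint density with finite entropy and finite logarithmic moments (Theorem 5).
- We prove an inequality that bounds its bias in additive noise models, for arbitrary measurable mechanisms (Theorem 9).
- For the uniform reference, the answer is no, under a condition on the shape of the noise (Theorem 10). For the Gaussian reference, the answer is yes, for every sigmoid mechanism (Theorem 15).
- We show that correct noise-free decisions survive small noise, and that *every* measurable, nonconstant mechanism that loses information about the cause is oriented correctly at small noise (Theorem 12).

The next subsection fixes the setting. Section 2 identifies the limit, Section 3 contains the guarantees, and Section 4 the reversals. We conclude in Section 5. The longer proofs are in the appendices.

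### 1.1 Problem setting

We observe $N$ i.i.d. copies of a real-valued pair $(X,Y)$. With the sample ordered so that $x_1<\dots<x_N$, the slope estimator and the 1-spacing entropy estimator are

$$\hat C_{X\to Y}=\frac1{N-1}\sum_{j=1}^{N-1}\log\frac{|y_{j+1}-y_j|}{x_{j+1}-x_j},\qquad
\hat H(X)=\sum_{k=1}^{N-1}\frac1k+\frac1{N-1}\sum_{j=1}^{N-1}\log(x_{j+1}-x_j).$$

Exchanging the variables defines $\hat C_{Y\to X}$ and $\hat H(Y)$.

IGCI first divides each variable by a scale $\hat s$. This is the sample range for the uniform reference, and the sample standard deviation for the Gaussian reference. In terms of the raw data, the two scores are

$$\hat S_{\rm slope}=\frac{\hat C_{X\to Y}-\hat C_{Y\to X}}2+\log\frac{\hat s_X}{\hat s_Y},\qquad
\hat S_{\rm ent}=\hat H(Y)-\hat H(X)+\log\frac{\hat s_X}{\hat s_Y}.$$

They coincide on monotone data. A negative score means the decision $X\to Y$. We call a score *consistent* if it gives the correct decision with probability tending to one.

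The scales converge almost surely to their population values $s_X,s_Y\in(0,\infty]$. Whenever a reference measure is used, we assume $s_X<\infty$ and put

$$S_{\rm ent}=H(Y)-H(X)+\log(s_X/s_Y)\in[-\infty,\infty).$$

If the cause has the reference distribution, then $S_{\rm ent}=-\infty$ when $s_Y=\infty$, and otherwise

$$S_{\rm ent}=-D(p_Y\|u_Y)\le0. \tag{1}$$

Here $D$ is relative entropy, and $u_Y$ is the uniform density with the same endpoints as $Y$, or the Gaussian with the same mean and variance.

**Definition 1.** A density $q$, or a variable $V\sim q$, is **regular** if $\mathbb E\log(1+|V|)<\infty$ and $\mathbb E|\log q(V)|<\infty$. A pair $(X,Y)$ with density $p$ is **regular** if $\mathbb E\log(1+|X|+|Y|)<\infty$ and $\mathbb E\log^+p(X,Y)<\infty$.

Let $c$ denote the standard Cauchy density. From $\log^-q\le c/q+\log(1/c)$ we get

$$\mathbb E\log^-q(V)\le1+\mathbb E\log(1/c(V)). \tag{2}$$

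Together with $p(x,y)=p_X(x)p(y|x)=p_Y(y)p(x|y)$, this shows that all marginal and conditional log-densities of a regular pair are integrable. In particular, almost every conditional density is regular.

An *additive noise model* (ANM; Hoyer et al., 2009) has the form $Y=f(X)+E$, with $f$ Borel and $E$ independent of $X$. We always assume that $X$ and $E$ are regular and that $\mathbb E\log(1+|f(X)|)<\infty$, so the pair is regular. The noise need not have a mean. The model is *identifiable* if the same joint density admits no ANM from $Y$ to $X$.

## 2 The Limit of the Slope Score

In this section we introduce the functional that separates the two scores, and then state the limit theorem.

### 2.1 The logarithmic deficit

**Definition 2.** For a regular density $q$ and independent $V,V'\sim q$, let

$$L(q)=\mathbb E\log|V-V'|,\qquad \delta(q)=L(q)-H(q)+\log2\pi.$$

We call $\delta(q)$ the **deficit** of $q$. We write $L(Y|X)$ and $\delta(Y|X)$ for the averages of these functionals over the conditional densities of $Y$ given $X$.

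The deficit is invariant under affine maps. Three standard cases are listed below, with $\gamma$ denoting Euler's constant.

| $q$ | $L(q)$ | $H(q)$ | $\delta(q)$ |
|---|---|---|---|
| standard Cauchy | $\log2$ | $\log4\pi$ | $0$ |
| standard normal | $-\gamma/2$ | $\frac12\log2\pi e$ | $\delta_G\approx0.1303$ |
| uniform on $[0,1]$ | $-3/2$ | $0$ | $\delta_U\approx0.3379$ |

To compare deficits, fix a bounded regular density $\rho$ that is positive on an open interval and zero elsewhere. Let $T,T'\sim\rho$ and $\Lambda\sim U(0,1)$ be independent, and put

$$\bar T=(1-\Lambda)T+\Lambda T'.$$

Write the density of $\bar T$ as $m\rho$, and call $m$ the *weight* of $\rho$. Note that $\mathbb E\,m(T)=1$. We write $F_q$ for the distribution function of $q$.

The next lemma is the transport argument of Calvez and Carrillo (2012, Section 2.2), with their Cauchy density replaced by $\rho$.

**Lemma 3.** *Suppose $m$ is bounded. Let $V\sim q$ be regular and set $V^*=F_\rho^{-1}(F_q(V))$, so that $V^*\sim\rho$. Then*

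$$L(q)\ge L(\rho)+\mathbb E\Big[m(V^*)\log\frac{\rho(V^*)}{q(V)}\Big].$$

*Equality implies that $V$ is an increasing affine function of $V^*$.*

**Proof.** The map $\psi=F_q^{-1}\circ F_\rho$ is increasing, and $V=\psi(V^*)$ almost surely. Differentiating $F_q\circ\psi=F_\rho$ gives $\psi'(V^*)=\rho(V^*)/q(V)$ almost surely. Hence $\log\psi'(\bar T)$ is integrable, and its mean is the last term in the claim.

The increment of an increasing function is at least the integral of its derivative. Jensen's inequality therefore gives

$$\log\frac{\psi(T')-\psi(T)}{T'-T}\ \ge\ \mathbb E\big[\log\psi'(\bar T)\mid T,T'\big]. \tag{3}$$

The left side has mean $L(q)-L(\rho)$. In case of equality, on almost every interval between $T$ and $T'$ the map $\psi$ has constant derivative and no singular part. It is then affine. ∎

**Proposition 4.** *Let $q$ be regular. Then $\delta(q)\ge0$, with equality exactly for Cauchy densities. If $q$ is log-concave, then $\delta(q)\le\delta_U$.*

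The first statement is the sharp logarithmic Hardy–Littlewood–Sobolev inequality on the line (Carlen and Loss, 1992; Beckner, 1993).

**Proof.** Convex combinations of independent standard Cauchy variables are standard Cauchy. Thus $\rho=c$ has weight $m=1$, and Lemma 3 gives the first statement. If $q$ is log-concave, then

$$\frac{F_q(b)-F_q(a)}{b-a}\ge\int_0^1q(a)^{1-\lambda}q(b)^\lambda\,d\lambda\ge\sqrt{q(a)q(b)}.$$

Taking logarithms and averaging over independent $a,b\sim q$ gives $-3/2-L(q)\ge-H(q)$. ∎

In particular, $L(Y|X)$ and $L(X|Y)$ are finite for every regular pair.

### 2.2 The limit theorem

**Theorem 5.** *Let $(X,Y)$ be regular. Then, in probability,*

$$\hat H(X)\to H(X),\qquad \hat C_{X\to Y}-\log N\to\gamma-H(X)+L(Y|X).$$

*Consequently $\hat S_{\rm ent}\to S_{\rm ent}$ and $\hat S_{\rm slope}\to S_{\rm slope}$, where*

$$S_{\rm slope}=S_{\rm ent}+B,\qquad B=\tfrac12\big(\delta(Y|X)-\delta(X|Y)\big). \tag{4}$$

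**Proof.** The first two limits are proved in Appendix A. The main difficulty is to control very small differences $y_{j+1}-y_j$ when $p(y|x)$ has no continuity in $x$. Applying the limits in both directions gives

$$2S_{\rm slope}=L(Y|X)-L(X|Y)+H(Y)-H(X)+2\log(s_X/s_Y). \tag{5}$$

Now (4) follows from $H(Y|X)-H(X|Y)=H(Y)-H(X)$. ∎

We call $B$ the *bias*. It does not depend on the reference measure, and it favors the direction whose conditional densities have the smaller deficit. Proposition 4 bounds it without any additivity assumption.

**Corollary 6.** *Let $(X,Y)$ be regular.*

1. *If the conditional densities of $Y$ given $X$ are Gaussian, with arbitrary means and variances, then $B\le\delta_G/2<0.066$.*
2. *If they are log-concave, then $B\le\delta_U/2<0.169$.*
3. *If the conditional densities in both directions are log-concave, then $|B|<0.169$.*

In the last case, the two limiting scores can disagree only if $|S_{\rm ent}|<0.169$.

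## 3 Guarantees under Additive Noise

We now bound the bias in additive noise models and derive three consequences.

### 3.1 A bound on the bias

**Definition 7.** A density $\rho$ as in Section 2.1 is **admissible** if it is even and both $\rho(e)$ and its weight $m(e)$ are nonincreasing in $|e|$.

Admissibility is invariant under scaling, so it places no restriction on the noise level. It implies $m\le2$: the density of $\bar T$ is at most $2\sup\rho$, and we can let $e\to0$. Hence

$$\chi(\rho):=\sqrt{\operatorname{Var}m(T)}\le1.$$

Centered Cauchy densities are admissible, with $\chi=0$. Appendix B establishes a larger family.

**Proposition 8.** *Let $\rho\propto e^{-W}$ on $(-b,b)$, where $0<b\le\infty$. If $W$ is even and $C^1$, and $W'$ is nonnegative and convex on $[0,b)$, then $\rho$ is admissible.*

This covers centered Gaussian, uniform and symmetrically truncated Gaussian noise. It also covers densities proportional to $\exp(-|e|^a)$ for $a\ge2$, and to $(1-e^2)_+^a$ for $a>0$. The same convexity condition appears in the correlation inequalities of Ellis et al. (1976).

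**Theorem 9.** *Consider an ANM with admissible noise density $\rho$ and $\mathbb E(\log p_X(X))^2<\infty$. Then*

$$2B\ \le\ \chi(\rho)\,\sqrt{\mathbb E\operatorname{Var}\big(\log p_X(X)\mid Y\big)}. \tag{6}$$

*Equality implies $X=g(Y)+a(Y)E^*$ for some functions $g$ and $a>0$, with $E^*\sim\rho$ independent of $Y$.*

**Proof.** Define a backward noise variable and its weight by

$$E^*=F_\rho^{-1}\big(F_{X|Y}(X|Y)\big),\qquad M=m(E^*).$$

Then $E^*\sim\rho$ is independent of $Y$, and $\mathbb EM=1$. Apply Lemma 3 to each $p(\cdot|y)$ and average over $y$. In terms of deficits, the result is

$$\delta(X|Y)-\delta(\rho)\ge\mathbb E\big[(M-1)\big(\log\rho(E^*)-\log p(X|Y)\big)\big].$$

The left side equals $-2B$. Substituting $p(X|Y)=p_X(X)\rho(E)/p_Y(Y)$ and using $\mathbb E[M-1\mid Y]=0$, we obtain

$$-2B\ge\mathbb E\big[M\big(\log\rho(E^*)-\log\rho(E)\big)\big]-\mathbb E\big[(M-1)\log p_X(X)\big]. \tag{7}$$

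The first term is nonnegative by rearrangement. Indeed, write $M=\int_0^2\mathbf 1_{\{M>t\}}\,dt$. Up to a null set, each event $\{M>t\}$ has the form $\{|E^*|<r\}$. Among all events $A$ of that probability, $\mathbb E[\mathbf 1_A\log\rho(E)]$ is largest for $A=\{|E|<r\}$. Since $E$ and $E^*$ have the same law,

$$\mathbb E\big[\mathbf 1_{\{M>t\}}\log\rho(E)\big]\le\mathbb E\big[\mathbf 1_{\{M>t\}}\log\rho(E^*)\big].$$

In the second term of (7), we may subtract $\mathbb E[\log p_X(X)\mid Y]$ from $\log p_X(X)$. The Cauchy–Schwarz inequality then gives (6). Equality in (6) forces equality in Lemma 3 for almost every $y$. ∎

The right side of (6) is small if the noise is nearly Cauchy, if the cause is nearly uniform, or if the effect nearly determines the cause.

### 3.2 Uniform causes

**Theorem 10.** *Consider an identifiable ANM with admissible noise in which $X$ is uniform on an interval. Then, with the uniform reference, $S_{\rm slope}\le S_{\rm ent}$ and $S_{\rm slope}<0$. In particular, the slope score is consistent.*

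**Proof.** Theorem 9 gives $B\le0$, and (1) gives $S_{\rm ent}\le0$. Suppose both vanish. Then $Y$ is uniform, and $X=g(Y)+a(Y)E^*$ as in Theorem 9. Computing $p(X|Y)$ in two ways gives $\rho(E^*)/a(Y)=k\rho(E)$ for a constant $k$. Thus

$$\log\rho(E)=\log\rho(E^*)-\log(k\,a(Y)).$$

The two terms on the right are independent, and the first has the same law as the left side. The characteristic function of $\log(k\,a(Y))$ therefore equals one near the origin, so $a(Y)=1/k$ almost surely. This is an ANM from $Y$ to $X$, which contradicts identifiability. ∎

If $Y$ is unbounded, consistency already follows from the divergence of its sample range, and the content of the theorem is $B\le0$. For bounded $Y$, consistency requires some condition on the noise.

**Example 11.** Let $X\sim U(0,1)$ and $Y=\varepsilon X+E$, where $E$ has the slightly U-shaped density $\rho(e)=1+\eta(6e^2-6e+1)$ on $[0,1]$. The model is identifiable, because the length of the support of $p(\cdot|y)$ depends on $y$. Using $\int_0^1(6e^2-6e+1)\,e\log e\,de=1/24$, we find

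$$L(\rho)=-\tfrac32+\tfrac\eta6+O(\eta^2),\qquad H(\rho)=O(\eta^2).$$

As $\varepsilon\downarrow0$, we have $H(Y)\to H(\rho)$, and $p(x|y)\to1$ uniformly for $y\in[\varepsilon,1]$. The remaining $y$ contribute nonpositively to $L(X|Y)$, so $\limsup L(X|Y)\le-3/2$. By (5), $\liminf2S_{\rm slope}\ge\eta/6+O(\eta^2)$. For small $\eta>0$ and then small $\varepsilon>0$, the slope score converges to the wrong direction.

### 3.3 Small noise

**Theorem 12.** *Consider the ANMs $Y=Z+\sigma E$, where $Z=f(X)$ is not constant, with either reference measure.*

1. *Suppose $X$ is not almost surely a function of $Z$. Then there are $k>0$ and $K<\infty$ such that*
$$S_{\rm slope}\le K-k\log(1/\sigma)\qquad\text{for }0<\sigma\le1.$$
2. *Suppose $X$ is almost surely a function of $Z$. Assume that $Z$ is regular, $E$ has an admissible density, $s_Z,s_E<\infty$, and $\mathbb E(\log p_X(X))^2<\infty$. Then*
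$$\limsup_{\sigma\downarrow0}S_{\rm slope}\le H(Z)-H(X)+\log(s_X/s_Z).$$

**Proof.** See Appendix C. ∎

Part 1 is a noisy counterpart of the observation of Mooij et al. (2016) on non-injective $C^1$ mechanisms. It needs neither continuity of $f$ nor admissible noise. Daniušis (2026, Theorem 1) uses a similar hypothesis for a rank-based score. In part 2, the right side is the noise-free entropy score. Whenever it is negative, the slope score is consistent at all sufficiently small noise levels.

### 3.4 An estimator without a reference measure

The bias carries causal information of its own, and it is easy to estimate: replace each slope by an area. Let

$$\hat A_{X\to Y}=\frac1{N-1}\sum_{j=1}^{N-1}\log\big((x_{j+1}-x_j)\,|y_{j+1}-y_j|\big),\qquad \hat B=\frac{\hat A_{X\to Y}-\hat A_{Y\to X}}2.$$

The score $\hat B$ is invariant under separate affine changes of the variables. It requires only sorting, and has no tuning parameters.

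**Corollary 13.** *For every regular pair, $\hat B\to B$ in probability. The score $\hat B$ is consistent for an ANM in each of the following cases:*

1. *the cause is uniform and the noise is admissible and unbounded, for instance Gaussian;*
2. *the cause is arbitrary, the noise is Cauchy, and $f(X)$ is not constant.*

**Proof.** We have $\hat B=\frac12(\hat C_{X\to Y}-\hat C_{Y\to X})-\hat H(Y)+\hat H(X)$, so Theorem 5 gives the limit. In case 1, equality in Theorem 9 is impossible because $X$ is bounded.

In case 2, take the noise to be standard Cauchy. By Proposition 4, $B<0$ unless almost every $p(\cdot|y)$ is Cauchy. In that event, $(1+(y-f(x))^2)/p_X(x)$ is a quadratic polynomial in $x$ for almost every $y$. Using three values of $y$, we see that $P_i=f^i/p_X$ agrees almost everywhere with a polynomial of degree at most two, for $i=0,1,2$. Since $1/P_0$ is integrable, $P_0$ is an irreducible real quadratic. From $P_1^2=P_0P_2$ it follows that $P_0$ divides $P_1$. Thus $f$ is constant, a contradiction. ∎

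## 4 Reversals under the Gaussian Reference

In this section $Y=f(X)+\sigma E$, with $X,E$ independent and standard normal, and the reference measure is Gaussian. The cause again has exactly the reference distribution.

**Definition 14.** A **sigmoid** is an odd, nondecreasing function that is concave on $(0,\infty)$ and is not linear.

Examples are $\tanh$, $\arctan$, clipping to an interval $[-a,a]$, and the sign function.

**Theorem 15.** *We have $S_{\rm ent}<0<S_{\rm slope}$ in each of the following cases:*

1. *$f$ is any sigmoid, and $\sigma$ is sufficiently large;*
2. *$\sigma>0$ is arbitrary, $h$ is any bounded Lipschitz sigmoid, and $f(x)=x+\eta h(x)$ with $\eta>0$ sufficiently small.*

*Thus the entropy score is consistent, whereas the slope score selects $Y\to X$ with probability tending to one.*

The proof rests on two expansions, derived in Appendix D.

**Lemma 16.**

1. *Suppose $f$ has at most linear growth and $\mathbb Ef(X)=0$. Let $X'$ be an independent copy of $X$. As $\sigma\to\infty$,*
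$$2\sigma^2S_{\rm slope}\to\kappa(f):=-\mathbb E\big[f(X)f(X')\log|X-X'|\big]-\tfrac12\mathbb Ef(X)^2.$$
2. *Let $f(x)=x+\eta h(x)$ with $h$ bounded and Lipschitz. Let $(X,X')$ be a standard bivariate normal pair with correlation $r=1/(1+\sigma^2)$. As $\eta\to0$,*
$$2S_{\rm slope}=\eta\,r\Big(\mathbb E\frac{h(X)-h(X')}{X-X'}-\mathbb Eh'(X)\Big)+o(\eta).$$

**Proof of Theorem 15.** In both cases $f$ is monotone and not affine, so $f(X)$ is not Gaussian. By Cramér's theorem, independent summands of a Gaussian variable are Gaussian. Hence $Y$ is not Gaussian, and (1) gives $S_{\rm ent}<0$.

*Case 1.* A sigmoid has at most linear growth and mean zero, so it suffices to show $\kappa(f)>0$. Write the larger and smaller of $|X|,|X'|$ as $R\cos\Theta$ and $R\sin\Theta$. Then $\Theta$ is uniform on $(0,\pi/4)$ and independent of $R$. Put

$$a=f(R\cos\Theta),\qquad b=f(R\sin\Theta),\qquad \ell(\theta)=\log\frac{\cos\theta+\sin\theta}{\cos\theta-\sin\theta}.$$

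Averaging over the signs of $X$ and $X'$ gives

$$4\kappa(f)=\mathbb E\big[2ab\,\ell(\Theta)-a^2-b^2\big].$$

On $(0,\infty)$, the function $f$ is positive and nondecreasing, while $f(x)/x$ is nonincreasing and not constant. Therefore $\tan\Theta\le b/a\le1$. It follows that $2ab\ge(a^2+b^2)\sin2\Theta$, with strict inequality with positive probability. Hence

$$4\kappa(f)>\mathbb E\big[(a^2+b^2)\big(\ell(\Theta)\sin2\Theta-1\big)\big]. \tag{8}$$

The second factor is increasing in $\Theta$. It has mean zero, since $\ell'(\theta)=2/\cos2\theta$ and integration by parts gives $\int_0^{\pi/4}\ell(\theta)\sin2\theta\,d\theta=\pi/4$.

The first factor equals $k(R^2\cos^2\Theta)+k(R^2\sin^2\Theta)$, where $k(t)=f(\sqrt t)^2$. The derivative $k'(t)=f'(\sqrt t)\cdot f(\sqrt t)/\sqrt t$ is a product of nonnegative nonincreasing functions, so $k$ is concave. For fixed $R$, the first factor is therefore nondecreasing in $\Theta$. Two nondecreasing functions of one variable have nonnegative covariance, so the right side of (8) is nonnegative.

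*Case 2.* The mean difference quotient in Lemma 16 equals $\int_0^1\mathbb Eh'((1-\lambda)X+\lambda X')\,d\lambda$. For $0<\lambda<1$, the argument of $h'$ is a centered Gaussian with variance $1-2\lambda(1-\lambda)(1-r)<1$. The function $h'$ is even, nonincreasing in $|x|$ and not constant. Each of these expectations thus exceeds $\mathbb Eh'(X)$, and the coefficient of $\eta$ is positive. ∎

We return to $Y=\tanh(X)+\sigma E$. The entropy score is consistent for every $\sigma$. The slope score is consistent for small $\sigma$ by Theorem 12, and converges to the wrong direction for large $\sigma$ by Theorem 15.

## 5 Discussion and Conclusion

The slope and entropy versions of IGCI are usually presented as two implementations of one criterion. On noisy data they estimate different quantities. Our main conclusions are:

1. The entropy score depends only on the marginals. The slope score also compares the shapes of the conditional densities, through their deficits in the logarithmic Hardy–Littlewood–Sobolev inequality.
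2. For a uniform cause and admissible noise, this additional term never hurts. For a Gaussian cause, it can reverse the decision even though the reference measure is exactly right.

With Gaussian noise, Corollary 6 confines these reversals to effects within $0.066$ nats of a Gaussian. They are therefore compatible with the high accuracy that Mooij et al. (2016) report for simulated pairs with approximately Gaussian causes. They may also require large samples to become visible.

Our results are asymptotic and assume densities, so they do not cover ties caused by rounding. We have not determined the exact class of noise distributions for which Theorem 10 holds. Example 11 shows that a restriction is needed, and we do not know whether log-concavity alone suffices.

## Appendix A. Proof of Theorem 5

Here $(X_i,Y_i)$ denotes the unsorted sample. Let $i^+$ be the index of the next larger $X$-value, with the largest value followed by the smallest. Since $i\mapsto i^+$ is a permutation, exchangeability shows that $(X_{1^+},Y_{1^+})$ has the law of $(X,Y)$. Moreover, $X_{1^+}\to X_1$ almost surely.

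We work with averages over all $N$ cyclic pairs. The summands will be uniformly integrable, and index 1 is the largest with probability $1/N$. The one extra pair is therefore negligible in $L^1$.

### A.1 Vertical differences

Let $Y'$ be a conditionally independent copy of $Y$ given $X$, and put $\xi_i=\log|Y_{i^+}-Y_i|$. We show that

$$\frac1N\sum_i\xi_i\to\mathbb E\log|Y-Y'|=L(Y|X)\quad\text{in }L^1. \tag{9}$$

For bounded functions of neighboring responses, the argument follows Chatterjee (2021). The logarithmic singularity requires an additional step.

*Bounded functions.* For bounded measurable $g$ we have $\mathbb E|g(X_{1^+})-g(X_1)|\to0$. This is clear for continuous $g$, and extends by approximation in $L^1(p_X)$ because both arguments have density $p_X$.

For bounded continuous $\varphi_1,\varphi_2$, put $g_k(x)=\mathbb E[\varphi_k(Y)\mid X=x]$. Then

$$\mathbb E\,\varphi_1(Y_1)\varphi_2(Y_{1^+})=\mathbb E\,g_1(X_1)g_2(X_{1^+})\to\mathbb E\,\varphi_1(Y)\varphi_2(Y').$$

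Hence $(Y_1,Y_{1^+})\to(Y,Y')$ in distribution.

Now clip the logarithm to $[-K,K]$. Replacing one observation changes at most three summands, so the clipped average has variance $O(K^2/N)$ by the Efron–Stein inequality. This proves (9) for the clipped logarithm.

*Uniform integrability.* The positive part of $\xi_1$ is at most $\log(1+|Y_1|)+\log(1+|Y_{1^+}|)$. Each term has a fixed integrable law. For the negative part, consider

$$k_\varepsilon(t)=\tfrac12\log\Big(1+\frac{\varepsilon^2}{t^2}\Big)=\int_0^\infty e^{-st^2}\,\frac{1-e^{-s\varepsilon^2}}{2s}\,ds,$$

and set $J(x,x')=\iint k_\varepsilon(y-y')\,p(y|x)\,p(y'|x')\,dy\,dy'$. Gaussian kernels are positive definite, so Tonelli's theorem gives $2J(x,x')\le J(x,x)+J(x',x')$. Consequently, for every $N\ge2$,

$$\mathbb E(\log\varepsilon-\xi_1)^+\le\mathbb EJ(X_1,X_{1^+})\le\mathbb EJ(X,X)=\mathbb E\,k_\varepsilon(Y-Y').$$

Since $L(Y|X)$ is finite, the right side tends to zero as $\varepsilon\downarrow0$, by dominated convergence. The clipping can therefore be removed, and (9) follows.

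### A.2 Horizontal differences

Consistency of spacing estimators is classical (see Beirlant et al., 1997). We include a proof under our assumptions. Let $F$ be the distribution function of $X$, and put

$$U_i=F(X_i),\qquad \zeta_i=\log\frac{X_{i^+}-X_i}{U_{i^+}-U_i}.$$

By Lebesgue's differentiation theorem, $\zeta_1\to-\log p_X(X_1)$ almost surely.

For a bounded nondecreasing function $G$, let $G^*(t)=\sup_{t'\ne t}(G(t')-G(t))/(t'-t)$. By the Hardy–Littlewood maximal inequality, $\{G^*>s\}$ has Lebesgue measure $O(1/s)$. In particular,

$$\mathbb P(F^*(X)>s^2)\le\mathbb P(p_X(X)>s)+O(1/s).$$

Thus $\log^+F^*(X_1)$ is integrable, and it dominates the negative part of $\zeta_1$.

For the positive part, take $G=\arctan\circ F^{-1}$ on $(0,1)$. The inequality $|x-x'|\le(1+|x|)(1+|x'|)\,|\arctan x-\arctan x'|$ gives

$$\zeta_1\le\log(1+|X_1|)+\log(1+|X_{1^+}|)+\log^+G^*(U_1).$$

Again each term has a fixed integrable law. Hence $\mathbb E|\zeta_1+\log p_X(X_1)|\to0$, and the law of large numbers yields $N^{-1}\sum_i\zeta_i\to H(X)$.

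Finally, the $N+1$ uniform spacings are distributed as i.i.d. standard exponentials divided by their sum. The average logarithm of the inner spacings is therefore $-\log N-\gamma+o_P(1)$. We conclude that

$$\frac1{N-1}\sum_j\log(x_{j+1}-x_j)=H(X)-\log N-\gamma+o_P(1).$$

Together with (9), this proves both limits. ∎

## Appendix B. Proof of Proposition 8

Fix $\alpha,\beta>0$ with $\alpha+\beta=1$, and let $\rho_\beta$ be the density of $V=\alpha T+\beta T'$. Since $m=\int_0^1(\rho_\beta/\rho)\,d\beta$, it suffices to show that $\rho_\beta/\rho$ is nonincreasing on $(0,b)$.

First suppose that $b=\infty$ and that $w=W'$ is Lipschitz. Differentiating either factor of the convolution gives

$$s(v):=-(\log\rho_\beta)'(v)=\frac{\mathbb E[w(T)\mid V=v]}\alpha=\frac{\mathbb E[w(T')\mid V=v]}\beta.$$

Let $v>0$. The conditional density of $T$ is $g(t)\propto\rho(t)\rho((v-\alpha t)/\beta)$, so $g(t)\ge g(-t)$ for $t>0$. Complete the measure $(g(t)-g(-t))\,dt$ on $(0,\infty)$ to a probability measure by adding an atom at zero. Since $w$ is odd, and convex on $[0,\infty)$, Jensen's inequality gives

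$$\mathbb E[w(T)\mid V=v]\ge w(\mu),\qquad \mu:=\mathbb E[T\mid V=v]\ge0.$$

The same holds for $T'$, with conditional mean $\mu'$. As $\alpha\mu+\beta\mu'=v$,

$$(\alpha^2+\beta^2)\,s(v)\ge\alpha w(\mu)+\beta w(\mu')\ge w(v)\ge0.$$

Thus $s(v)\ge w(v)$, which is the required monotonicity.

In general, take $b_n\uparrow b$. Let $w_n$ equal $w$ on $[0,b_n]$ and continue along a supporting line at $b_n$. If $b<\infty$, add $n(t-b)^+$. These functions are nonnegative, convex and Lipschitz. They increase to $w$ on $[0,b)$ and to infinity beyond $b$.

The functions $\exp(-\int_0^{|t|}w_n)$ are therefore eventually integrable, and decrease almost everywhere to a multiple of $\rho$. By dominated convergence, the corresponding ratios converge pointwise to $\rho_\beta/\rho$ on $(0,b)$. Monotonicity is preserved in the limit. ∎

## Appendix C. Proof of Theorem 12

*Part 1.* Constants $K_i$ below do not depend on $\sigma\in(0,1]$. With positive probability, the conditional law of $X$ given $Z$ is not a point mass. Hence there are $a<b$ with

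$$2\theta:=\mathbb E\min\{\mathbb P(X\le a\mid Z),\ \mathbb P(X\ge b\mid Z)\}>0.$$

The variables $X$ and $Y$ are conditionally independent given $Z$. By Jensen's inequality, this expectation cannot decrease when $Z$ is replaced by $Y$. So the set $G$ of values $y$ for which both conditional probabilities exceed $\theta$ satisfies $\mathbb P(Y\in G)\ge\theta$.

Fix $y\in G$, and repeat the proof of Lemma 3 with $q=p(\cdot|y)$ and $\rho=c$. On the event

$$A=\{F_c(T)<\theta,\ F_c(T')>1-\theta\}$$

we have $\psi(T')-\psi(T)\ge b-a$. Using this on $A$, and (3) on its complement, we get

$$L(q)-L(c)\ge-K_1+\mathbb E\log\psi'(\bar T)-\mathbb E\big[\mathbf 1_A\log\psi'(\bar T)\big].$$

Here $\bar T\sim c$, so the middle term equals $H(q)-H(c)$. Let $\omega(t)=\mathbb P(A\mid\bar T=t)$. Then $0\le\omega\le1$ and $\mathbb E\,\omega(V^*)=\theta^2$. Since $c\le1$ and $\delta(c)=0$,

$$\delta(q)\ge-K_1+\mathbb E[\omega(V^*)\log q(V)].$$

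Average this over $y\in G$, use $\delta\ge0$ for the other $y$, and insert

$$\log p(X|Y)=\log(1/\sigma)+\log p_X(X)+\log p_E(E)-\log p_Y(Y).$$

The result is

$$\delta(X|Y)\ge\theta^3\log(1/\sigma)-K_2-\mathbb E\log^+p_Y(Y).$$

By (2), $H(Y)\le K_3-\mathbb E\log^+p_Y(Y)$. Also $s_Y\ge s_Z>0$ and $\delta(Y|X)=\delta(p_E)$. Substituting these facts into (4) proves the claim with $k=\theta^3/2$.

*Part 2.* Write $\log p_X(X)=g(Z)$. For bounded continuous $\tilde g$, as $\sigma\downarrow0$,

$$\mathbb E\operatorname{Var}(g(Z)\mid Y)\le\mathbb E(g(Z)-\tilde g(Y))^2\to\mathbb E(g(Z)-\tilde g(Z))^2.$$

The limit can be made arbitrarily small, so $\limsup B\le0$ by Theorem 9.

Next, $H(Y)=\mathbb E\log(1/c(Y))-D(p_Y\|c)$. The first term converges by dominated convergence, and relative entropy is weakly lower semicontinuous. Hence $\limsup H(Y)\le H(Z)$. Since $s_Y\to s_Z$, the claim follows from (4). ∎

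## Appendix D. Proof of Lemma 16

*Part 1.* The score is scale invariant, so we may take $Y=\varepsilon f(X)+E$ with $\varepsilon=1/\sigma$. Let $\phi$ be the standard normal density and $v=\mathbb Ef(X)^2$. Put

$$g_x(y)=\frac{\phi(y-\varepsilon f(x))}{\phi(y)},\qquad \bar g(y)=\mathbb E\,g_X(y)=\frac{p_Y(y)}{\phi(y)}.$$

In $L^2(\phi)$ we have $\langle g_x-1,g_{x'}-1\rangle=e^{\varepsilon^2f(x)f(x')}-1$. Since $f$ is centered and has at most linear growth, for small $\varepsilon$ this gives

$$\|\bar g-1\|^2=O(\varepsilon^4),\qquad \|g_x-1\|\le K\varepsilon\,e^{x^2/8}.$$

As $0\le D(p_Y\|\phi)\le\|\bar g-1\|^2$, we obtain $H(Y)-H(X)=\varepsilon^2v/2+O(\varepsilon^4)$.

Two conditionally independent copies of $X$ given $Y$ have joint density $\phi(x)\phi(x')(1+Q(x,x'))$, where

$$Q(x,x')=\int\frac{(g_x-\bar g)(g_{x'}-\bar g)}{\bar g}\,\phi\,dy.$$

Jensen's inequality gives $\bar g\ge e^{-\varepsilon^2v/2}$. Moreover, $\bar g\to1$ and $(g_x-\bar g)/\varepsilon\to f(x)\,y$ in $L^2(\phi)$. Thus $Q(x,x')/\varepsilon^2\to f(x)f(x')$, and $|Q|/\varepsilon^2$ is bounded by a multiple of $e^{(x^2+x'^2)/8}$. By dominated convergence,

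$$L(X|Y)=L(\phi)+\varepsilon^2\,\mathbb E\big[f(X)f(X')\log|X-X'|\big]+o(\varepsilon^2).$$

Now apply (5), with $L(Y|X)=L(\phi)$ and $s_Y^2=1+\varepsilon^2v$.

*Part 2.* Here (5) reads

$$2S_{\rm slope}=L(\phi)+\log\sigma-L(X|Y)-\log s_Y-D(p_Y\|u_Y). \tag{10}$$

At $\eta=0$ the pair is jointly Gaussian, so this expression vanishes by (4).

Let $p_\eta$ denote the joint density. Among Gaussians, $u_Y$ minimizes $D(p_Y\|\cdot)$. By data processing, the last term in (10) is therefore at most $D(p_\eta\|p_0)=\eta^2\mathbb Eh(X)^2/(2\sigma^2)$. The derivative of $\log s_Y$ at zero is $r\,\mathbb E[Xh(X)]=r\,\mathbb Eh'(X)$.

It remains to differentiate $L(X|Y)$. This is the mean of $\log|X-X'|$ under the density $p_\eta(x,y)\,p_\eta(x',y)/p_\eta(y)$.

For $|\eta|\le1$, the ratio $p_\eta(x,y)/p_0(x,y)$, its reciprocal and its $\eta$-derivative are bounded by $Ke^{K(|x|+|y|)}$. The ratio $p_\eta(y)/p_0(y)$ is its average over $x\sim N(ry,1-r)$, and so obeys corresponding bounds in $y$, using Jensen's inequality for the reciprocal. We may thus differentiate under the integral.

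At $\eta=0$ we can write $X'=r(X+\sigma E)+\sqrt{1-r}\,G$, with $G$ an independent standard normal variable. The pair $(X,X')$ has correlation $r$, and $X-X'$ is independent of $Y$. The term coming from $p_\eta(y)$ therefore has mean zero, and by symmetry

$$\frac d{d\eta}\Big|_{\eta=0}L(X|Y)=\frac2\sigma\,\mathbb E\big[h(X)\,E\log|X-X'|\big].$$

For $\varphi_a(t)=\frac12\log(t^2+a^2)$, Gaussian integration by parts in $E$ and exchangeability of $(X,X')$ give

$$\frac2\sigma\,\mathbb E\big[h(X)\,E\,\varphi_a(X-X')\big]=-r\,\mathbb E\big[(h(X)-h(X'))\,\varphi_a'(X-X')\big].$$

Since $h$ is Lipschitz, we can let $a\downarrow0$ by dominated convergence. The derivative of $L(X|Y)$ is thus $-r\,\mathbb E[(h(X)-h(X'))/(X-X')]$. Substitution into (10) completes the proof. ∎
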